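# Sharp Constants for Randomized Momentum Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** STORM spends a second gradient evaluation per iteration on its transport correction. A recent analysis finds that skipping corrections at random lowers a sufficient gradient budget, by up to about 10%, when the noise modulus $\delta$ exceeds the smoothness constant $L$. We ask what the true leading constant is, and whether any method can lower it. The worst-case budget of tuned STORM for mean squared gradient $\varepsilon^2$ is $(3\sqrt3+o(1))\,\sigma\delta\Delta\,\varepsilon^{-3}$. Every fixed query probability $q<1$ makes it strictly larger, for all $\delta$ and $L$. If a correction costs $c\ge1$ gradients, randomizing the step with $q=1/c$ attains the constant $3\sqrt{3c}$. We match this constant with a lower bound for all randomized methods: at leading order, no predictor, query rule, or step rule improves the trade-off between the stationarity of the queried points and the descent achieved. For guarantees stated only in terms of a known gap $\Delta$, our lower bound for all methods is within a factor $\sqrt3$.

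## 1 Introduction

STORM tracks the gradient by adding a same-sample gradient difference to momentum (Cutkosky and Orabona, 2019). Chayti and Jaggi (2026) evaluate this correction with probability $q$ and reweight it by $1/q$. With gradient variance $\sigma^2$ and initial gap $\Delta$, their sufficient gradient budget has leading term

$$6\sqrt3\,(1+q)(V_q+\delta)\,\sigma\Delta\,\varepsilon^{-3},\qquad V_q^2=\frac{\delta^2+(1-q)L^2}{q}.\tag{1}$$

Some $q<1$ lowers (1) exactly when $\delta>L$. As they note, this compares two upper bounds. Deciding whether skipping helps in the worst case requires the true constants. Deciding whether a better scheme could help requires a lower bound that loses no constant factor. We provide both.

**Contributions.**

- **Telescoping covariance.** The summand $\delta$ in (1) bounds the covariance between the fresh gradient and the correction. This covariance telescopes along the run. The resulting budget is eight times smaller than (1) at $q=1$ (Lemma 1, Theorem 2).
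- **Exact budget of STORM.** The constant $3\sqrt3$ is necessary and sufficient for STORM. Randomized corrections require at least $(1+q)/(2\sqrt q)$ times as many gradients (Corollary 3, Proposition 4).
- **Randomized steps.** Moving the importance weight from the correction to the step removes $L$ from the leading term without a predictor. At correction price $c$, the best probability is $q=1/c$ (Corollary 3).
- **Sharp lower bound for all methods.** We determine the optimal trade-off between stationarity and descent, including its leading constant, for all $L,\sigma,\delta>0$ and $c\ge1$. Randomized steps attain it (Theorem 5). Theorem 6 treats a known gap.

### 1.1 Related Work

**Recursive estimators.** SPIDER, STORM, and PAGE attain the order $\varepsilon^{-3}$, up to logarithms in the original STORM analysis (Fang et al., 2018; Cutkosky and Orabona, 2019; Li et al., 2021). We take the randomized correction and the momentum schedule from Chayti and Jaggi (2026), and use the descent inequality of Li et al. (2021). Joo et al. (2026) mask the parameter updates of adaptive optimizers while updating momentum densely. Our randomized step resembles their masking but serves to save corrections.

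**Lower bounds.** Arjevani et al. (2023) prove that the order $\varepsilon^{-3}$ is optimal. Fradin et al. (2025) separate $\delta$ from $L$ for zero-respecting methods. These results hold up to constant factors, so they cannot resolve a 10% effect. For SGD-type iterations, Drori and Shamir (2020) determine the squared gradient norm within a factor $2\sqrt2$. We know of no earlier algorithm-independent lower bound for variance reduction with a matching constant.

**Proof tools.** Our criterion is a fixed-objective form of local regret (Hazan et al., 2017). Drori and Shamir (2020) also combine a constant slope with separate noisy coordinates. Chains of hidden random directions come from Woodworth and Srebro (2016) and Carmon et al. (2020). Lemma 12 uses the Gumbel-max trick, in a manner related to the exponential shifts of Miller et al. (2013).

## 2 Randomized Corrections and Steps

Fix $L,\sigma,\delta>0$ and start at $x_0=0$. Norms are Euclidean and the dimension is arbitrary.

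**Assumption 1 (Objective and oracle).** The function $f$ is $L$-smooth and bounded below. The noise $\zeta(x;\xi)=g(x;\xi)-\nabla f(x)$ has mean zero, and

$$\mathbb E\|\zeta(x;\xi)\|^2\le\sigma^2,\qquad \mathbb E\|\zeta(x;\xi)-\zeta(x';\xi)\|^2\le\delta^2\|x-x'\|^2 .$$

We call such a pair $(f,g)$ an *instance*. Its *gap* is $f(x_0)-\inf f$.

### 2.1 Two Randomizations

For a floor $\alpha\in(0,1]$, let $\alpha_t=\max\{\alpha,2/(t+2)\}$ and $\beta_t=1-\alpha_t$. The correction is $C_t=g(x_t;\xi_t)-g(x_{t-1};\xi_t)$.

> **Algorithm 1: Randomized corrections (RC) and randomized steps (RS)**
>
> Set $m_0=g(x_0;\xi_0)$. For $t=1,\dots,T-1$, draw $J_t\sim\mathrm{Bernoulli}(q)$ and a fresh sample $\xi_t$, and set
>
> - **RC:** $x_t=x_{t-1}-\eta m_{t-1}$ and $\widehat C_t=(J_t/q)C_t$;
> - **RS:** $x_t=x_{t-1}-\eta(J_t/q)m_{t-1}$ and $\widehat C_t=C_t$.
>
> Update $m_t=\beta_t(m_{t-1}+\widehat C_t)+\alpha_tg(x_t;\xi_t)$.
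>
> Return $x_U$, with $U$ uniform on $\{0,\dots,T-1\}$.

RC is the unnormalized method of Chayti and Jaggi (2026). Neither variant needs a second gradient when $J_t=0$, and both are STORM at $q=1$. Put

$$(V^2,L')=(V_q^2,\,L)\ \text{ for RC},\qquad (V^2,L')=(\delta^2/q,\,L/q)\ \text{ for RS}.$$

### 2.2 General Methods and Oracle Accounting

A *method* runs for at most $T$ rounds, in any dimension. In each round it chooses one or two points, using earlier answers and private randomness. It receives $g$ at these points on one fresh sample. Finally it names a terminal point $x_{\rm out}$.

A single point costs $1$ and a pair costs $1+c$, where $c\ge1$. Thus $c=1$ counts gradient evaluations. Give each queried point $x^i$ its share $w_i\in\{1,(1+c)/2\}$ of the cost of its round. Define the work, cumulative stationarity, and descent by

$$W=\sum_iw_i,\qquad S=\sum_iw_i\|\nabla f(x^i)\|^2,\qquad D=f(x_0)-f(x_{\rm out}).$$

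The ratio $S/W$ extends the uniform output rule to general methods. Algorithm 1 has $\mathbb EW=(1+cq)T-cq$.

## 3 Covariance-Free Convergence

Write $\sigma^2(x)=\mathbb E\|\zeta(x;\xi)\|^2$.

**Lemma 1 (Variance identity).** *For all $x,x'$ and $t$,*

$$\mathbb E\|\zeta(x;\xi)-\beta_t\zeta(x';\xi)\|^2=\alpha_t\sigma^2(x)-\alpha_t\beta_t\sigma^2(x')+\beta_t\,\mathbb E\|\zeta(x;\xi)-\zeta(x';\xi)\|^2 .$$

*Proof.* Expand the squares. On both sides, $\sigma^2(x)$, $\sigma^2(x')$, and the inner product have coefficients $1$, $\beta_t^2$, and $-2\beta_t$. ∎

The error $e_t=m_t-\nabla f(x_t)$ satisfies

$$e_t=\beta_te_{t-1}+\big[\zeta(x_t;\xi_t)-\beta_t\zeta(x_{t-1};\xi_t)\big]+\beta_t(\widehat C_t-C_t).\tag{2}$$

The three terms are orthogonal in $L^2$. The last vanishes for RS, and for RC it has second moment $\beta_t^2(q^{-1}-1)\mathbb E\|C_t\|^2$. Let $E_t=\mathbb E\|e_t\|^2$, $M_t=\mathbb E\|m_t\|^2$, and $\sigma_t^2=\mathbb E\sigma^2(x_t)$. Lemma 1 gives, for both variants,

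$$E_t\le\beta_t^2E_{t-1}+\alpha_t\sigma_t^2-\alpha_t\beta_t\sigma_{t-1}^2+\beta_tV^2\eta^2M_{t-1}.\tag{3}$$

**Theorem 2 (Stationarity bound).** *Let Assumption 1 hold with gap at most $\Delta$. Suppose $L'\eta<1$ and $\alpha=V^2\eta^2/[2(1-L'\eta)]\le1$. Then both variants satisfy*

$$\mathbb E\|\nabla f(x_U)\|^2\le\frac{2\Delta}{\eta T}+\frac{\sigma^2\alpha}{2-\alpha}+\frac{4\sigma^2\log(2/\alpha)}T .$$

**Proof outline.** We sum (3) before bounding $\sigma_t^2$ by $\sigma^2$. Consecutive variances then nearly cancel, and no term in $\sigma\delta$ appears. The floor is chosen so that the descent inequality absorbs the terms in $M_t$. Appendix A gives the proof.

## 4 Gradient Complexity

**Corollary 3 (Sufficient budget).** *Fix $q$ and take $\eta=(4\Delta/(\sigma^2V^2T))^{1/3}$. Then*

$$\mathbb E\|\nabla f(x_U)\|^2\le3\Big(\frac{\sigma V\Delta}{2T}\Big)^{2/3}+O\Big(\frac{\log T}T\Big).$$

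*Hence expected work $(\tfrac{3\sqrt3}2+o(1))(1+cq)V\sigma\Delta\,\varepsilon^{-3}$ suffices for $\mathbb E\|\nabla f(x_U)\|^2\le\varepsilon^2$. For RS this is smallest at $q=1/c$, where it equals*

$$(3\sqrt{3c}+o(1))\,\sigma\delta\Delta\,\varepsilon^{-3}.\tag{4}$$

*Proof.* Substitute $\alpha/(2-\alpha)=V^2\eta^2/4+O(\eta^3)$ in Theorem 2. For (4), use $(1+cq)/\sqrt q\ge2\sqrt c$, with equality at $q=1/c$. ∎

**Proposition 4 (Necessary budget of RC).** *Fix $q$ and $\Delta>0$. Let $\eta\in(0,1/L]$ and $\alpha\in(0,1]$ depend arbitrarily on $T$. There are two-dimensional instances with gap $\Delta$ on which RC has*

$$\mathbb E\|\nabla f(x_U)\|^2\ge(3-o(1))\Big(\frac{\sigma\delta\Delta}{2\sqrt q\,T}\Big)^{2/3}.$$

The proof is in Appendix B.

**Interpretation.** At $c=1$, RC needs at least $\frac{3\sqrt3}2(1+q)q^{-1/2}\sigma\delta\Delta\varepsilon^{-3}$ gradients to leading order. Corollary 3 attains this value at $q=1$, its unique minimizer. The threshold $\delta>L$ is therefore a property of the bound (1), and does not describe the worst case. For example, as $L/\delta\to0$, (1) favors $q\approx0.432$ by 9.7%. That choice raises the true worst-case budget by at least 8.9%. Gains on particular problems remain possible.

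## 5 Optimality Among All Methods

Descent-lemma analyses, including Theorem 2, bound $\mathbb ES$ by a multiple of the descent plus a noise floor per unit of work. Only afterwards do they use $D\le\Delta$. The next theorem identifies the smallest floor that any method can achieve.

**Theorem 5 (Sharp trade-off).** *Fix $c\ge1$ and $\gamma\in(0,1)$, and let*

$$b_\lambda=\frac{4c\,\sigma^2\delta^2}{\lambda^2}.$$

*There is $\lambda_0=\lambda_0(L,\sigma,\delta,c,\gamma)$ such that the following hold for $\lambda\ge\lambda_0$.*

*(a) Run RS for $T\ge c$ rounds with $q=1/c$, $\eta=4/\lambda$, the floor of Theorem 2, and $x_{\rm out}=x_{T-1}-\frac{1+c}2\eta m_{T-1}$. On every instance,*

$$\mathbb ES\le\lambda(\mathbb ED+\gamma)+(1+\gamma)\,b_\lambda\,\mathbb EW .$$

*(b) For every method, there is an instance on which*

$$\mathbb ES\ge\lambda(\mathbb ED-\gamma)+(1-\gamma)\,b_\lambda\,\mathbb EW .$$

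*Its oracle is the gradient of a sample loss.*

At work $N$, the best certificate of this form is, to leading order,

$$\min_\lambda\Big\{\frac{\lambda\Delta}N+b_\lambda\Big\}=3\Big(\frac{\sqrt c\,\sigma\delta\Delta}N\Big)^{2/3},$$

which corresponds to the budget (4). At $c=1$, ordinary STORM attains it. Part (b) allows adaptive query probabilities, arbitrary update geometries, and every predictor computed from observed gradients.

A method that knows $\Delta$ might have a guarantee of another form. The next result limits its advantage.

**Theorem 6 (Known gap).** *Fix $\Delta>0$ and $\gamma\in(0,1/2)$, and let $N$ be sufficiently large. Suppose a method has $\mathbb P(W\ge N)\ge1-\gamma$ on every instance with gap at most $\Delta$. Then on one such instance,*

$$\frac{\mathbb ES}N\ge(1-2\gamma)\Big(\frac{3\sqrt c\,\sigma\delta\Delta}N\Big)^{2/3}.$$

The known-gap constant for the average over queries thus lies between $3\sqrt c$ and $3\sqrt{3c}$. We do not close this interval.

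### 5.1 The Information in a Correction

The constant in both theorems comes from one inequality. Put

$$\kappa=\sqrt c\,\delta/\sigma,\qquad \Gamma=2\kappa\sigma^2=2\sqrt c\,\sigma\delta,\qquad K(u)=e^{-\delta^2u^2/(2\sigma^2)} .$$

**Lemma 7 (Pair information).** *Let $\varphi>0$ with $\log\varphi$ $\kappa$-Lipschitz. For $z_1\ne z_2$, let $\boldsymbol\varphi=(\varphi(z_1),\varphi(z_2))$ and $\Sigma=[\sigma^2K(z_i-z_j)]_{i,j}$. Then*

$$\boldsymbol\varphi^\top\Sigma^{-1}\boldsymbol\varphi\le\frac{1+c}{2\sigma^2}\|\boldsymbol\varphi\|^2 .$$

*Proof.* Write $u=z_1-z_2$ and $K=K(u)$. Then $2\varphi(z_1)\varphi(z_2)/\|\boldsymbol\varphi\|^2\ge1/\cosh(\kappa u)\ge e^{-\kappa^2u^2/2}=K^c$. Hence

$$\sigma^2\boldsymbol\varphi^\top\Sigma^{-1}\boldsymbol\varphi=\frac{\|\boldsymbol\varphi\|^2-2K\varphi(z_1)\varphi(z_2)}{1-K^2}\le\frac{1-K^{1+c}}{1-K^2}\|\boldsymbol\varphi\|^2 .$$

Bernoulli's inequality bounds the last fraction by $(1+c)/2$. ∎

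For such a signal, a pair gives no more information per unit of work than independent samples do.

### 5.2 Hard Instances

Our instances have a slope of magnitude $a\,s(z)$ along one coordinate $z$. Each unit of length descended adds about $\Gamma$ to $S$, at any speed.

**Proposition 8 (Cost per unit length).** *Fix $\theta\in(0,1)$. There is $a_0=a_0(L,\sigma,\delta,c,\theta)>0$ with the following property. Let $0<a\le a_0$, $T\ge1$, and $p>0$. Let $s:[0,\infty)\to[0,1]$ be nonincreasing with bounded support. Then there is a distribution over instances with gap at most $a\int_0^\infty s+\theta$ such that, for every method with at most $T$ rounds, with probability at least $1-p$ some $Z\ge0$ satisfies*

$$S\ge a^2\big(s(Z)^2-\theta\big)W+(1-\theta)\Gamma Z-\sigma^2,\qquad D\le a\int_0^Zs+\theta .\tag{5}$$

Appendix C gives the construction and the proof.

*Proof of Theorem 5(b).* Take $a=(1-2\theta)\Gamma/\lambda$. Let $s$ be the indicator of $[0,Z_*)$, where $\theta\Gamma Z_*=a^2(1+c)T$. On the event (5),

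$$S-\lambda D\ge a^2(s(Z)^2-\theta)W+\theta\Gamma Z-\sigma^2-\lambda\theta\ge(1-\theta)a^2W-\sigma^2-\lambda\theta .$$

For $Z\ge Z_*$, the second inequality uses $W\le(1+c)T$. Off the event, $S-\lambda D-(1-\theta)a^2W$ has a lower bound independent of $p$. Choose $p$ small and average over the distribution. Some instance then has

$$\mathbb ES\ge\lambda\,\mathbb ED+(1-\theta)(1-2\theta)^2b_\lambda\,\mathbb EW-2\sigma^2-\lambda\theta .$$

Take $\theta=\gamma/5$ and $\lambda_0$ large. ∎

*Proof of Theorem 6.* Stop the method once $W\ge N$, which can only decrease $S$. Then $W\le N+1+c$. Choose

$$a^3=\frac{3\Gamma(\Delta-\theta)}{2N},\qquad s(z)^2=\Big(1-\frac{\Gamma z}{a^2N}\Big)_+ .$$

This gives $a\int_0^\infty s=\Delta-\theta$, and $a^2Ns(Z)^2+\Gamma Z\ge a^2N$ for every $Z\ge0$. With probability at least $1-\gamma-p$, both $W\ge N$ and (5) hold. In that case

$$S\ge(1-2\theta)a^2N-\theta a^2(1+c)-\sigma^2 .$$

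Since $a^2N=(3\sqrt c\,\sigma\delta(\Delta-\theta))^{2/3}N^{1/3}$, the claim follows for small $\theta$ and $p$ and large $N$. ∎

## 6 Conclusion

Skipping corrections improves the optimal trade-off only when a correction costs more than a fresh gradient. The rate $q=1/c$ is then optimal, and it multiplies the budget of STORM by $2\sqrt c/(1+c)$.

Our lower bounds for general methods use high dimension and average over the queried points. The exact constant for an arbitrary output point remains open, as does the factor $\sqrt3$ for a known gap.

---

# Supplementary Material

Auxiliary notation is local to each appendix.

## A Proofs of the Upper Bounds

Let $G_t=\mathbb E\|\nabla f(x_t)\|^2$. All second moments are finite, by induction from Assumption 1.

### A.1 Proof of Theorem 2

Put $\bar u=1/[\alpha(2-\alpha)]\in[1,1/\alpha]$ and $u_t=\min\{\bar u,t+2\}$. These weights have three properties.

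1. We have $u_{t-1}-\beta_t^2u_t\ge1$. If $u_{t-1}=\bar u$, use $\beta_t\le1-\alpha$. Otherwise the left side is at least $t+1-t^2/(t+2)\ge1$.
2. The sequence $u_t\alpha_t$ is nonincreasing. It equals $2$ while $t+2\le\bar u$, and equals $\bar u\alpha_t\le2$ afterwards.
3. We have $u_t\alpha_t^2\le\bar u\alpha^2+\frac4{t+2}\mathbf 1\{t+2\le2/\alpha\}$.

Multiply (3) by $u_t$, sum over $1\le t\le T-1$, and add $u_0E_0=u_0\alpha_0\sigma_0^2$. For $t\le T-2$, the coefficient of $\sigma_t^2$ is $u_t\alpha_t-u_{t+1}\alpha_{t+1}\beta_{t+1}$, which is nonnegative by property 2. The last coefficient is $u_{T-1}\alpha_{T-1}$. Together these coefficients sum to $\sum_{t<T}u_t\alpha_t^2$. By property 3, the variance terms total at most

$$\mathcal R=\frac{\sigma^2\alpha T}{2-\alpha}+4\sigma^2\log\frac2\alpha .$$

The choice of $\alpha$ gives $u_t\beta_tV^2\eta^2\le\bar u(1-\alpha)V^2\eta^2\le1-L'\eta$. Property 1 therefore yields

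$$\sum_{t\le T-2}E_t+u_{T-1}E_{T-1}\le\mathcal R+(1-L'\eta)\sum_{t\le T-2}M_t .\tag{6}$$

For $t\le T-2$, apply smoothness, average over $J_{t+1}$, and use $2\langle\nabla f(x_t),m_t\rangle=\|\nabla f(x_t)\|^2+\|m_t\|^2-\|e_t\|^2$. This gives

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\tfrac\eta2\big[G_t+(1-L'\eta)M_t-E_t\big].$$

Let $1\le w\le\min\{u_{T-1},1/(L\eta)\}$ and $x_{\rm out}=x_{T-1}-w\eta m_{T-1}$. In the same way, $\mathbb Ef(x_{\rm out})\le\mathbb Ef(x_{T-1})-\frac{w\eta}2(G_{T-1}-E_{T-1})$. Summing and using (6),

$$\sum_{t\le T-2}G_t+wG_{T-1}\le\frac2\eta\,\mathbb ED+\mathcal R .\tag{7}$$

The choice $w=1$ is always allowed and proves the theorem. ∎

### A.2 Proof of Theorem 5(a)

Let $w=(1+c)/2$, which is allowed in (7) for $T\ge c$ and large $\lambda$. Since $x_t=x_{t-1}$ when $J_t=0$,

$$\mathbb E\big[J_t\|\nabla f(x_t)\|^2\big]=G_t-(1-q)G_{t-1}.$$

With $q=1/c$, round $t\ge1$ therefore contributes $wG_t+(2-w)G_{t-1}$ to $\mathbb ES$. Round $0$ contributes $G_0$. Hence $\mathbb ES$ is at most twice the left side of (7), and $\mathbb ES\le\lambda\mathbb ED+2\mathcal R$.

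As $\lambda\to\infty$, $\alpha=(1+o(1))\,8c\delta^2/\lambda^2$. Since $\mathbb EW=2T-1$, we get $2\mathcal R=(1+o(1))b_\lambda\mathbb EW+O(\log\lambda)$, uniformly in $T$. ∎

## B Proof of Proposition 4

Let $a^2=\Delta/(\eta T+1/(2L))$ and $f(z,y)=\phi(z)+Ly^2/2$. Here $\phi'=-a$ for $z\le\eta aT$, after which $\phi'$ rises at rate $L$ to zero and stays there. The gap is $\Delta$. The noise is $(0,\sqrt2\sigma\cos(\delta z/\sigma+\xi))$, with $\xi$ uniform on $[0,2\pi]$. It satisfies Assumption 1.

The first coordinate is deterministic, $z_t=\eta at$. In the second coordinate, (2) reads $e_t=\beta_te_{t-1}+\epsilon_t$ with orthogonal innovations and $\epsilon_0=e_0$. By Lemma 1,

$$\mathbb E\epsilon_i^2\ge\alpha_i^2\sigma^2+\beta_i^2\rho/q,\qquad\rho=2\sigma^2\big(1-\cos(\delta\eta a/\sigma)\big).$$

Put $\nu=L\eta\le1$ and $p_{i,j}=\prod_{l=i+1}^j\beta_l$. Unrolling $y_{t+1}=(1-\nu)y_t-\eta e_t$ gives

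$$\mathbb E\|\nabla f(x_t)\|^2=a^2+\sum_{i<t}h_{t,i}^2\,\mathbb E\epsilon_i^2,\tag{8}$$

where

$$h_{t,i}=\sum_{j=i}^{t-1}\nu(1-\nu)^{t-1-j}p_{i,j}\ge p_{i,t}\big(1-(1-\nu)^{t-i}\big).$$

It suffices to consider a subsequence of horizons on which the average of (8) is $O(T^{-2/3})$. Then $a^2=O(T^{-2/3})$, so

$$\eta\gtrsim T^{-1/3},\qquad a^2\sim\frac\Delta{\eta T},\qquad\rho\sim\frac{\delta^2\eta\Delta}T\gtrsim T^{-4/3}.$$

We first bound $\alpha$ from above. The weights $\alpha_ip_{i,j}$, $i\le j$, sum to one and put mass at most $(1-\alpha)^n$ on $i\le j-n$. For $t\ge T/2$, the numbers $\alpha_ih_{t,i}$ therefore sum to $1-o(1)$, and half of this mass lies on $O(1/\alpha+1/\nu)$ indices. By Cauchy–Schwarz, (8) is $\gtrsim\min\{\alpha,\nu\}$. Hence $\alpha=O(T^{-2/3})=o(\nu)$.

Next let $n=\lfloor\min\{1/\alpha,T\}/4\rfloor$, so that $n\nu\to\infty$. For $t\ge T/2$ and $n/2\le t-i\le n$, both $h_{t,i}$ and $\beta_i$ exceed a positive constant. So (8) is $\gtrsim n\rho$, which forces $n=O(T^{2/3})$. Hence $\alpha\asymp T^{-2/3}$.

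Uniformly over $t\ge T^{3/4}$, we now have $\sum_{2/\alpha\le i<t}h_{t,i}^2\ge(1-o(1))/(2\alpha)$. Consequently,

$$\mathbb E\|\nabla f(x_U)\|^2\ge(1-o(1))\Big[\frac\Delta{\eta T}+\frac{\alpha\sigma^2}2+\frac{\delta^2\eta\Delta}{2q\alpha T}\Big].$$

The three terms have product $\sigma^2\delta^2\Delta^2/(4qT^2)$. The arithmetic–geometric mean inequality finishes the proof. ∎

## C Proof of Proposition 8

We may assume that $\theta$ is small. In this appendix $O(\cdot)$ hides absolute constants, and $C$ denotes constants depending only on $(L,\sigma,\delta,c,\theta)$. We prove (5) with $O(\theta)$ in place of $\theta$, for an oracle with constants $(1+\theta)\sigma$ and $(1+\theta)\delta$. Rescaling $\sigma$, $\delta$, and $\theta$ then gives the statement.

The variable is $x=(z,v,y)\in\mathbb R\times\mathbb R^{d_v}\times\mathbb R^{d_y}$, and

$$f(x)=F(z,v)+H(z,y).$$

The term $F$ forces dense queries along every part of the slope that is descended. The term $H$ turns estimation error into gradient norm. The dimensions are chosen last. "With high probability" means with probability tending to one as they grow, uniformly over methods with at most $T$ rounds.

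### C.1 A Slope That Cannot Be Skipped

Fix three smooth functions:

- $\psi$ is nondecreasing, zero on $(-\infty,0]$, and one on $[1,\infty)$;
- $\chi$ takes values in $[0,1]$, is one on $[-1,1]$, and vanishes outside $(-2,2)$;
- $\Phi\ge0$ is nondecreasing, and $\Phi'$ has compact support and equals one on $[-2,3]$.

Let $\ell=C_0a/(\theta^2L)$ for a large absolute constant $C_0$, and let $r=\theta\ell$. Write $s_j=s(j\ell)$ and choose $M\ge1$ with $s_M=0$. Define a partition of unity by

$$p_0(u)=1-\psi(u),\qquad p_j(u)=\psi(u-j+1)-\psi(u-j)\ \ (1\le j\le M),\qquad p_{M+1}(u)=\psi(u-M),$$

and put $P_j(u)=\int_0^up_j$.

Draw uniformly random orthonormal *keys* $k_1,\dots,k_M\in\mathbb R^{d_v}$. Set $\omega_j=\langle k_j,v\rangle/r$, with $\omega_0=3$ and $\omega_{M+1}=0$. For a large radius $R$, define

$$\begin{aligned}F(z,v)={}&a\ell\sum_{j=0}^{M+1}P_j(z/\ell)\big[1-(1+s_j)\psi(\omega_j-2)\big]\\&-ar\sum_{j=1}^M\chi(z/\ell-j)\,\Phi(\omega_j)\sum_{|i-j|\le1}\psi(\omega_i-1)\\&+ar\sum_{j=1}^M(-\omega_j-1)_+^2+\frac L8(\|v\|-R)_+^2 .\end{aligned}$$

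Cell $j$ slopes upward until its key is used, and downward afterwards. Call a point *far* if $\|v\|>R+\sqrt R$. Call it *$n$-regular* if it is not far and $|\omega_j|\le1$ for $n<j\le M$.

**Lemma 9 (Properties of the slope).** *For small $a$ and large $R$, the function $F$ is $L/2$-smooth. At $n$-regular points,*

$$\|\nabla F\|\ge a(s_n-O(\theta)),\qquad F(0)-F\le a\int_0^{n\ell}s+\theta/2 .$$

*At far points $F\ge F(0)$, and $\|\nabla_vF\|$ tends to infinity uniformly as $R\to\infty$.*

*Proof.* At any point, at most two of the $p_j$ and four of the factors $\chi$ are nonzero. The first and third terms of $F$ have diagonal Hessians in $\omega$, and $0\le P_j\le1$ for $1\le j\le M$. The first three terms therefore have smoothness $O(a\ell/r^2)=O(L/C_0)\le L/4$. The last term is $L/4$-smooth.

For the gradient bound we may assume $n<M$, since $s_M=0$. Call $j$ *active* if $p_j(z/\ell)>0$. Active indices differ by at most one. The second term contributes $O(\theta a)$ to $\partial_zF$. There are three cases.

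1. All active indices have $\omega_j\le2$. Then $\partial_zF\ge a-O(\theta a)$.
2. All active indices have $\omega_j\ge3$. Then they are at most $n$, so $\partial_zF\le-as_n+O(\theta a)$.
3. There are active $i,j$, possibly equal, with $\omega_i>2$ and $\omega_j<3$. Then $i\le n$ and $1\le j\le M$. Every summand of the first three terms is nonincreasing in $\omega_j$. Their total derivative along $k_j$ is at most $-a$, by the second term if $\omega_j\ge-2$ and by the third otherwise. The last term adds at most $3Lr/(4\sqrt R)\le\theta a$.

For the values, $F(0)\le0$. At $n$-regular points,

$$F\ge-a\ell\sum_{j=0}^ns_j-O(ar)\ge-a\int_0^{n\ell}s-O(a\ell),$$

and $a\ell\to0$ as $a\to0$.

At far points, the last term is at least $LR/8$ and has radial derivative at least $L\sqrt R/4$. The third term and its radial derivative are nonnegative. The first two terms are bounded below and have bounded $v$-gradients, independently of $R$ and $d_v$. ∎

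Define a counter $n$, initially zero. While $n<M$, it increases by one in each round that contains a point with $|z/\ell-(n+1)|<2$.

**Lemma 10 (Keys are found in order).** *With high probability, either a far point is queried or both of the following hold. Every query is regular for the counter at the start of its round. The point $x_{\rm out}$ is far or regular for the final counter.*

*Proof.* Condition on all randomness except the keys. Let $F_n$ be $F$ with $\omega_j$ replaced by zero for $j>n$. Simulate the method, answering each round with $F_{n'}$ in place of $F$, where $n'$ is the updated counter.

In this simulation, $k_j$ need not be drawn until the counter reaches $j$. When a point is chosen, each undrawn key is uniform on the unit sphere orthogonal to the drawn keys. For a point that is not far, Chebyshev's inequality gives

$$\mathbb P(|\omega_j|>1)\le\frac{(R+\sqrt R)^2}{r^2(d_v-M)} .$$

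A union bound over $M$ keys and at most $2T+1$ points proves the claim for the simulation.

At an $n$-regular point, $\psi(\omega_j-1)$, $\psi(\omega_j-2)$, and $(-\omega_j-1)_+^2$ vanish with their first derivatives for $j>n$. The only remaining dependence on those keys is through $\chi(z/\ell-n-1)\Phi(\omega_{n+1})\psi(\omega_n-1)$. This term vanishes with its gradient unless the counter increases. Hence $\nabla F=\nabla F_{n'}$ at such points. The simulated and true runs therefore agree up to the first query that is far or not regular. ∎

### C.2 A Moving Target

Choose $M'\ge1$ with $M'\theta/\kappa\ge M\ell$, and let $\bar z$ be the projection of $z$ onto $[0,M'\theta/\kappa]$. Take the cubic B-splines centered on the grid $j\theta/\kappa$, $j\in\mathbb Z$. Add those with $j\le0$ into one function, and those with $j\ge M'$ into another. This gives a $C^2$ probability vector $A(z)\in\mathbb R^{M'+1}$.

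Let $\Theta\in\mathbb R^{d_y\times(M'+1)}$ have independent $N(0,1/d_y)$ entries. Put $G(z)=\tau\Theta A(z)$ for a small $\tau>0$. Define the smooth radial truncation

$$\pi(y)=\frac y{\|y\|}\int_0^{\|y\|}\big[1-\psi(t/R_y-1)\big]dt .$$

It is bounded, $1$-Lipschitz, and the identity on $\|y\|\le R_y$. Take $R_y$ a large multiple of $\sigma/\delta$, so that $\|D^2\pi\|\le\delta/\sigma$. With $\mu=L/4$, set

$$H(z,y)=\frac\mu2\|y\|^2-\langle G(z),\pi(y)\rangle+\frac{\tau^2\|A(z)\|^2}{2\mu}.$$

**Oracle.** A sample is a centered Gaussian process $\xi:\mathbb R\to\mathbb R^{d_y}$ with independent coordinates, each of covariance $\sigma^2K(z-z')/d_y$. The oracle is the gradient of $f(x)-\langle\xi(z),\pi(y)\rangle$.

The $z$-component of the noise and its directional derivatives have second moments at most $C/d_y$. The $y$-component is $-D\pi(y)^\top\xi(z)$, with second moment at most $\sigma^2$. The vectors $\xi(z)$ and $\xi'(z)$ are independent, and $\mathbb E\|\xi'(z)\|^2=\delta^2$. The derivative of the $y$-component along $(\dot z,\dot y)$ therefore has second moment at most

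$$\delta^2\dot z^2+\sigma^2(\delta/\sigma)^2\|\dot y\|^2 .$$

Integrating along segments verifies the oracle bounds, with constants $(1+\theta)\sigma$ and $(1+\theta)\delta$, for large $d_y$.

**Geometry.** As $d_y\to\infty$, $\Theta^\top\Theta\to I$ in probability. So the following event $\mathcal E$ has high probability: for all $z$,

$$\|G\|,\|G'\|,\|G''\|\le C\tau,\qquad|\langle G,G'\rangle-\tau^2\langle A,A'\rangle|\le\theta\mu a .$$

For $\|y\|\le R_y$,

$$\nabla_yH=\mu y-G,\qquad\mu\,\partial_zH=-\langle G',\nabla_yH\rangle-\langle G,G'\rangle+\tau^2\langle A,A'\rangle .$$

For $\|y\|>R_y$, on $\mathcal E$ we have $\|\nabla_yH\|\ge\mu R_y-C\tau$ and $|\partial_zH|\le C\tau$. Also $H\ge-\|G\|^2/(2\mu)$ everywhere. We can thus fix $\tau$, depending only on $(L,\sigma,\delta,c,\theta)$, so that on $\mathcal E$:

- $H$ is $L/2$-smooth and $H(0)-\inf H\le\theta/2$;
- $|\partial_zH|\le\theta(\|\nabla_yH\|+a)$ everywhere;
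- $\|\nabla_yH\|\ge\tau$ whenever $\|y\|>R_y$.

Every point is far or $M$-regular. By Lemma 9, on $\mathcal E$ the function $f$ is $L$-smooth with gap at most $a\int_0^\infty s+\theta$. The inequality $(t_1+t_2)^2\ge(1-\theta)t_1^2-t_2^2/\theta$, applied to $\partial_zF+\partial_zH$, gives

$$\|\nabla f\|^2\ge(1-\theta)\|\nabla F\|^2+(1-2\theta)\|\nabla_yH\|^2-2\theta a^2 .\tag{9}$$

### C.3 Posterior Variance

List the queries $x^i=(z_i,v_i,y_i)$ in order.

**Lemma 11 (Unavoidable tracking error).** *There are $\kappa'=(1-O(\theta))\kappa$ and $I_*>0$, depending only on $(L,\sigma,\delta,c,\theta)$, with the following property. Put $u_i=2\kappa'\bar z_i$. With high probability, every query satisfies*

$$\|\nabla_yH(z_i,y_i)\|^2\ge\frac{(1-O(\theta))\,\sigma^2}{I_*+\sum_{j<i}w_je^{-|u_i-u_j|}} .$$

*Proof.* Condition on the keys and on the method's private randomness. Let $Y_t$ be the span of the $y$-components chosen up to and including round $t$. Its dimension is at most $2T$.

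In round $t$, first reveal the projections of $\Theta$ and of the whole path $\xi_t$ onto $Y_t$. Then reveal $G(z)+\xi_t(z)$ at the round's distinct $z$-values. These data determine the oracle's answers, because $\pi(y)\in Y_t$.

Let $A_t$ have columns $A(z)$ at those $z$-values, and let $\Sigma_t=[\sigma^2K(z-z')]$ be their kernel matrix. Put

$$\Lambda_t=I+\tau^2\sum_{t'<t}A_{t'}\Sigma_{t'}^{-1}A_{t'}^\top .$$

We claim that, just before the second revelation of round $t$, the rows of $\Theta$ in any orthonormal basis of $Y_t^\perp$ are conditionally independent Gaussian vectors with common covariance $(d_y\Lambda_t)^{-1}$. This follows by induction:

- Independence and a common covariance survive a change of basis determined by the past.
- The first revelation discloses some rows and leaves the law of the others unchanged.
- The second revelation observes each remaining row through $\tau A_t$, with independent noise of covariance $\Sigma_t/d_y$.

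Consider a query $i$ in round $t$, and let $\varrho=\tau^2A(z_i)^\top\Lambda_t^{-1}A(z_i)\le\tau^2$. The projection of $\mu y_i-G(z_i)$ onto $Y_t^\perp$ is conditionally Gaussian with covariance $(\varrho/d_y)I$. Its squared norm stochastically dominates $\varrho/d_y$ times a chi-squared variable with $d_y-2T$ degrees of freedom. With high probability, therefore, $\|\nabla_yH\|^2\ge(1-\theta)\varrho$ at all queries with $\|y_i\|\le R_y$. On $\mathcal E$, the other queries have $\|\nabla_yH\|^2\ge\tau^2\ge\varrho$.

It remains to bound $\varrho$. Let $\phi_j=\exp(-\kappa'|j\theta/\kappa-\bar z_i|)$ for $0\le j\le M'$, and put $\varphi(z)=\langle\phi,A(z)\rangle$. The value of a cubic spline is a convex combination of the coefficients within two grid steps. Its derivative is a convex combination of their consecutive difference quotients. Hence

$$\varphi(z)=e^{O(\theta)}e^{-\kappa'|\bar z-\bar z_i|},\qquad|\varphi'|\le e^{O(\theta)}\kappa'\varphi,\qquad\|\phi\|^2=O(1/\theta).$$

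Choose $\kappa'=(1-O(\theta))\kappa$ so that $\log\varphi$ is $\kappa$-Lipschitz. Cauchy–Schwarz and Lemma 7 give

$$\varrho\ge\frac{\tau^2\varphi(z_i)^2}{\phi^\top\Lambda_t\phi}\ge\frac{\sigma^2\varphi(z_i)^2}{\sigma^2\|\phi\|^2/\tau^2+\sum_{j<i}w_j\varphi(z_j)^2}.$$

Rounds with a single $z$-value obey this bound because $w_j\ge1$. Take $I_*$ a large multiple of $\sigma^2/(\theta\tau^2)$. ∎

### C.4 The Cost of Covering an Interval

A method may look ahead, return, or query in any order. The following deterministic inequality covers all these choices.

**Lemma 12 (Covering inequality).** *Let $u_1,\dots,u_m\in\mathbb R$, $w_i>0$, and $I_*>0$. Put $I_i(u)=\sum_{j<i}w_je^{-|u-u_j|}$. For $\nu>I_*/\theta^2$, let $\mathcal U=\{u:I_{m+1}(u)\ge\nu\}$. Then*

$$(1-\theta)|\mathcal U|\le(1+\theta)^2\sum_i\frac{w_i}{I_*+I_i(u_i)}+\frac{(I_*/\theta)^{1+\theta}}{(\theta\nu)^{2+\theta}}\sum_iw_i .$$

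*Proof.* Define three levels,

$$h_0=\log(I_*/\theta),\qquad h_1=\log(\theta\nu)>h_0,\qquad h_2=(2+\theta)h_1-(1+\theta)h_0 .$$

Let $X_i=\log(w_i/\mathsf e_i)$, with independent standard exponential variables $\mathsf e_i$. For every real $h$ we have $\mathbb P(X_i>h)\le w_ie^{-h}$, and so

$$\mathbb E(X_i-h)_+\le w_ie^{-h}.\tag{10}$$

Define envelopes and overshoots by

$$\Psi_i(u)=\max\Big\{h_0,\ \max_{j<i}\big(X_j-|u-u_j|\big)\Big\},\qquad d_i=(X_i-\Psi_i(u_i))_+ .$$

The variable $e^{-\Psi_i(u)}$ is the minimum of $\theta/I_*$ and an exponential variable of rate $I_i(u)$. Since $X_i$ is independent of $\Psi_i$, (10) gives

$$\mathbb Ed_i\le w_i\min\Big\{\frac\theta{I_*},\frac1{I_i(u_i)}\Big\}\le\frac{(1+\theta)w_i}{I_*+I_i(u_i)}.\tag{11}$$

For $u\in\mathcal U$, we also have $\mathbb P(\Psi_{m+1}(u)\le h_1)\le e^{-1/\theta}\le\theta$. Therefore

$$\mathbb E\,|\{\Psi_{m+1}>h_1\}|\ge(1-\theta)|\mathcal U|.\tag{12}$$

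Call $i$ a *record* if $d_i>0$. Each envelope is $1$-Lipschitz, so only records change it. A record $i$ is a root if $\Psi_i(u_i)=h_0$, and then $d_i=X_i-h_0$. Otherwise its parent is an earlier record $j$ attaining $\Psi_i(u_i)$, and $d_i=X_i-X_j+|u_i-u_j|$. The records thus form a forest.

Consider a tree containing a height above $h_1$, and let $d$ be the sum of its overshoots. Summing from the root shows that $d\ge h_1-h_0$. The set where the tree's functions $X_j-|u-u_j|$ exceed $h_1$ lies in an interval

$$[\,u_i-(X_i-h_1),\ u_{i'}+(X_{i'}-h_1)\,]$$

for two of its nodes $i,i'$, possibly equal. Let $o$ be their last common ancestor. Sum the overshoots from the root to $o$, and then along the two disjoint paths below $o$. This gives

$$d\ge(X_o-h_0)+(X_i-X_o)+(X_{i'}-X_o)+|u_i-u_{i'}| .$$

The interval therefore has length at most

$$d+X_o+h_0-2h_1=d+\theta(h_1-h_0)+(X_o-h_2)\le(1+\theta)d+(X_o-h_2)_+ .$$

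Summing over the trees,

$$|\{\Psi_{m+1}>h_1\}|\le(1+\theta)\sum_id_i+\sum_i(X_i-h_2)_+ .$$

Take expectations and apply (10)–(12). ∎

### C.5 Completing the Proof

Work on the intersection of $\mathcal E$ with the events of Lemmas 10 and 11.

By Lemma 9, we can choose $R$ so that a far query alone gives $S\ge a^2(1+c)T+\Gamma M\ell$. If such a query occurs, (5) holds with $Z=M\ell$.

Otherwise let $n$ be the final counter and set $Z=n\ell$. Lemmas 9 and 10, together with $H(0)-\inf H\le\theta/2$, give the bound on $D$. They also give $\|\nabla F\|^2\ge a^2(s(Z)^2-O(\theta))$ at every query.

By the definition of the counter, for each $j=1,\dots,n$ there is a distinct query with $|\bar z-j\ell|<2\ell$. Suppose $2\kappa'Z\ge1$. For small $a$, every point of $[0,2\kappa'Z]$ then has at least $1/(Ca)$ of the $u_i$ within distance $2$. Lemma 12 applies with $\nu=1/(Ca)$ and $|\mathcal U|\ge2\kappa'Z$. Its last term is at most $Ca^{2+\theta}W$, which is at most $\theta a^2W/\sigma^2$ for small $a$. Lemma 11 now yields

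$$\sum_iw_i\|\nabla_yH(z_i,y_i)\|^2\ge(1-O(\theta))\,2\kappa'\sigma^2Z-\theta a^2W-\sigma^2 .$$

This inequality is trivial when $2\kappa'Z<1$. Since $2\kappa'\sigma^2=(1-O(\theta))\Gamma$, summing (9) with weights $w_i$ proves the bound on $S$.

All smallness conditions on $a$ involve only $(L,\sigma,\delta,c,\theta)$. Finally, condition the distribution of $\Theta$ on $\mathcal E$, so that every draw is an instance. Choose the dimensions so that the failure probability is at most $p$. ∎

## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

E. M. Chayti and M. Jaggi. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.

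A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

A. Fradin, A. Sadiev, L. Condat, and P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.

E. Hazan, K. Singh, and C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.

T. Joo, W. Xia, C. Kim, M. Zhang, and E. Ie. On surprising effectiveness of masking updates in adaptive optimizers. arXiv:2602.15322, 2026.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

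G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
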